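# A CRITICAL SAMPLING FRACTION FOR SELF-NORMALIZED SUMS FROM A FINITE POPULATION

Claude

*Autonomous unpublished manuscript*

We ask whether the usual finite population correction gives the self-normalized sum a normal tail bound free of moment conditions. For symmetric populations, and for the upper tail in a class of right-skewed populations, such a bound holds uniformly if and only if the sampling fraction is at most $1-1/\sqrt3$. For larger fractions, bounded away from one, we find the smallest correction that restores the bound up to a constant factor. Consequences for moderate deviations of the Student $t$-statistic are given.

**1. Introduction and results.** Consider a population $\{a\}_N=\{a_1,\dots,a_N\}$ with mean $\mu$ and variance $\sigma^2$. Draw $X_1,\dots,X_n$ from it at random without replacement, where $2\le n<N$. Put $p=n/N$, $q=1-p$, $\omega_N^2=Npq$ and

$$T_n=\frac{\sum_{k=1}^n(X_k-\mu)}{\{\sum_{k=1}^n(X_k-\mu)^2\}^{1/2}},\qquad t_n=\frac{\sqrt n(\bar X-\mu)}{\hat\sigma\sqrt q}.$$

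Here $\bar X$ is the sample mean, $\hat\sigma^2$ is the sample variance with divisor $n-1$, and $0/0=0$. The two statistics are related by

$$P(t_n\ge x)=P(T_n\ge x_0\sqrt q),\qquad x_0=x\{n/(n+qx^2-1)\}^{1/2},\quad x>0.\tag{1.1}$$

The finite population correction $q$ comes from the central limit theorem of Erdős and Rényi [8]. A Berry–Esseen bound for $t_n$ is due to Bloznelis [4]. Hu, Robinson and Wang [10], following the work of Jing, Shao and Wang [12] on independent variables, proved that

$$\Big|\log\frac{P(t_n\ge x)}{1-\Phi(x)}\Big|\le \frac{A(1+x)^3E|X_1-\mu|^3}{\sigma^3\omega_N}\qquad\text{for }0\le x\le\frac{\omega_N\sigma}{A\max_k|a_k-\mu|},\tag{1.2}$$

where $\Phi$ is the standard normal distribution function and $A$ is an absolute constant. See [11] for refinements concerning the sample sum. The exponential bounds of [1, 16] also carry a finite population correction, but depend on the range of the population. These results say little when a few units are very large. For randomized experiments, that situation is considered in [5].

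For independent symmetric observations, the size of the observations is no obstacle. Efron [7] noted that their self-normalized sum is a mixture of normalized Rademacher sums. Its tail is therefore at most a constant times $1-\Phi(x)$ (see [2, 13]), and Pinelis [14] obtained the bound $(1+A/x)(1-\Phi(x))$. This argument applies to a symmetric finite population if we pair opposite values and condition on the number sampled from each pair. However, it bounds $P(T_n\ge x)$ rather than $P(T_n\ge x\sqrt q)$, and so loses the whole correction in the exponent.

This paper asks whether the correction can be kept. The answer changes at

$$p_*=1-1/\sqrt3=0.4226\ldots.$$

We work under the condition

$$\sum_{k=1}^N\operatorname{sign}(a_k-\mu)\min\{|a_k-\mu|,t\}\le0\qquad\text{for all }t>0.\tag{1.3}$$

In the terminology of Bercu and Touati [3], $X_1-\mu$ is heavy on left. Every symmetric population satisfies (1.3), as do the right-skewed populations in Remark 1.1.

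THEOREM 1.1. *There is an absolute constant $A$ such that, if (1.3) holds and $p\le p_*$, then for all $x>0$,*

$$\frac{P(T_n\ge x\sqrt q)}{1-\Phi(x)}\le1+\frac{A}{(p_*-p)x^2+x^{2/3}}.\tag{1.4}$$

Thus the normal tail is asymptotically conservative as $x\to\infty$, uniformly over these populations and sample sizes. Beyond $p_*$, the correction $q$ has to be replaced by

$$\kappa(p)=\sup_{y>0}\frac2{y^2}\log\frac{q\cosh y+(1+q^2\sinh^2y)^{1/2}}{1+q}.\tag{1.5}$$

THEOREM 1.2. *We have $\kappa(p)=q$ for $p\le p_*$ and $\kappa(p)>q$ for $p>p_*$. Let $p_*<p_1<p_2<1$.*

(i) *There is a constant $C$, depending only on $p_2$, such that, if (1.3) holds and $p\le p_2$, then for all $x>0$,*

$$P\big(T_n\ge x\sqrt{\kappa(p)}\big)\le C(1-\Phi(x)).\tag{1.6}$$

(ii) *There are constants $c,C>0$, depending only on $p_1$ and $p_2$, such that, if $p_1\le p\le p_2$ and $C\le x\le c\sqrt N$, then some symmetric population of size $N$ with values in $\{-1,0,1\}$ satisfies*

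$$P\big(T_n\ge x\sqrt{\kappa(p)}\big)\ge c\,(1-\Phi(x))e^{-Cx^4/N}.\tag{1.7}$$

No smaller function of $p$ can take the place of $\kappa(p)$ in (1.6). This follows from the central limit theorem when $p\le p_*$ and from (1.7) when $p>p_*$.

By (1.1), both theorems are also finite-sample statements about $t_n$. In particular, they give the following dichotomy.

THEOREM 1.3. *Let $Q_{N,n}(x)$ be the supremum of $P(t_n\ge x)/(1-\Phi(x))$, taken either over all symmetric populations of size $N$ or over all those satisfying (1.3). Let $n\to\infty$ and $x\to\infty$.*

(i) *If $p\le p_*$ and $x=o(n^{1/4})$, then $\limsup Q_{N,n}(x)\le1$. If moreover $x=o(n^{1/6})$, then $Q_{N,n}(x)\to1$.*

(ii) *If $p\to p_0\in(p_*,1)$ and $x=o(n^{1/2})$, then*

$$x^{-2}\log Q_{N,n}(x)\to\frac12\Big(1-\frac{1-p_0}{\kappa(p_0)}\Big)>0.$$

REMARK 1.1. Condition (1.3) holds whenever the ordered values $a_1\le\dots\le a_N$ form a convex sequence. Indeed, take $\mu=0$. The sums $a_k+a_{N+1-k}$ decrease as $k$ moves to the middle, where they are nonpositive. Hence $a_{N+1-k}^+-a_k^-$ changes sign at most once, from positive to negative, and has total zero. The positive parts therefore majorize the negative parts, and concavity of $\min(\cdot,t)$ gives (1.3). This covers $a_k=k^\alpha$ for all $\alpha\ge1$ and all $\alpha<0$, including both populations simulated in [10] and arbitrarily heavy Pareto-type populations.

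Some condition on the shape is needed. For the population $\{1-N,1,\dots,1\}$, we have $T_n=\sqrt n$ with probability $q$. Its negative shows that (1.3) does not control the lower tail. For symmetric populations, our bounds apply to both tails.

REMARK 1.2. For the populations used in (1.7), $\omega_N\sigma/\max_k|a_k-\mu|$ is of order $x$. The correction $q$ thus fails at the scale where the range of (1.2) ends. Table 1 shows that the failure is mild just above $p_*$ and substantial for large $p$. The polynomial $3q^2-1$, which vanishes at $p_*$, also occurs in the kurtosis term of the Edgeworth expansion for $t_n$; see [18]. We do not give numerical values for our constants or claim that the remainder in (1.4) is optimal.

TABLE 1
*Numerical values of the correction (1.5)*

| $p$ | $\le p_*$ | 0.5 | 0.6 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\kappa(p)$ | $q$ | 0.506 | 0.425 | 0.318 | 0.209 |
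| $\kappa(p)/q$ | 1 | 1.01 | 1.06 | 1.27 | 2.09 |

Section 2 derives the theorems from three propositions, which are proved in Sections 3–5. We use the conditional Bernoulli representation of [8], a quadratic conjugate measure as in [10, 12], and a partition of the range of the normalizer as in Shao [17]. Proposition 2.1 is a finite population counterpart, with a remainder term, of exponential inequalities of de la Peña [6] and Bercu and Touati [3].

From now on, $p_2\in(p_*,1)$ is fixed and $p\le p_2$. The letter $A$ denotes absolute constants. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $p_2$. All may change from line to line. We write $\kappa=\kappa(p)$, and an unmarked sum runs over $1\le k\le N$.

**2. Proofs of theorems.** Assume that $\mu=0$ and that (1.3) holds. Define

$$w(y)=y-\kappa y^2/2,\qquad \ell(y)=\log(q+pe^{w(y)}),$$

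$$\tilde p(y)=pe^{w(y)-\ell(y)},\qquad\Delta(y)=-\ell(y)-\ell(-y).$$

Put $\bar y=\min(|y|,1/\kappa)$. For $u>0$, write $y_k=ua_k$ and

$$\Lambda(u)=\sum\ell(y_k),\qquad v_l(u)=p\sum\bar y_k^{\,l}\quad(l\ge1),\qquad v_0=n.$$

Each $v_l$ is nondecreasing, and

$$v_l^2\le v_{l-j}v_{l+j}\quad(0\le j\le l),\qquad v_l(\alpha u)\le\max(1,\alpha^l)v_l(u)\quad(\alpha>0).\tag{2.1}$$

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent Bernoulli variables with mean $p$, and put

$$B=\sum\varepsilon_k,\qquad S=\sum\varepsilon_ka_k,\qquad V^2=\sum\varepsilon_ka_k^2.$$

Given $B=n$, the ratio $S/V$ has the law of $T_n$. Set

$$Z_u=u\sqrt\kappa\,V,\qquad W_u=uS-Z_u^2/2=\sum\varepsilon_kw(y_k).$$

Let $P_u$ be the probability measure with density $e^{W_u-\Lambda(u)}$. Under $P_u$, the $\varepsilon_k$ are independent with means $\tilde p(y_k)$.

PROPOSITION 2.1. *The function $\kappa$ is continuous on $(0,1)$, $q\le\kappa\le1$, and $\Delta\ge0$.*

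(i) *If $p\le p_*$, then $\kappa=q$ and*

$$\Delta(y)\ge cp\{(p_*-p)y^4+y^6\},\qquad0\le y\le1/\kappa.\tag{2.2}$$

(ii) *If $p>p_*$, then $\kappa>q$ and $\Delta$ has exactly one positive zero $y_*$. This zero is continuous in $p$, and $y_*<1/\kappa$, $\Delta''(0)>0$ and $\Delta''(y_*)>0$.*

(iii) *In both cases, $\Delta(1/\kappa)\ge cp$ and*

$$\Lambda(u)\le-c\sum\Delta(\bar y_k),\qquad u>0.\tag{2.3}$$

For the next two propositions, write

$$R(x)=\frac{P(T_n\ge x\sqrt\kappa)}{1-\Phi(x)},\qquad G=\{u>0:\ x^2/K\le v_2(u)\le Kx^2,\ \Lambda(u)\ge-x\}.$$

PROPOSITION 2.2. *There are constants $K\ge1/(1-p_2)$ and $x_1$, depending only on $p_2$, such that for $x\ge x_1$,*

$$R(x)\le C\sum_{j\in\mathbb Z:\ e^{j/x}\in G}\exp\{\Lambda(e^{j/x})\}+e^{-x/3}.\tag{2.4}$$

PROPOSITION 2.3. *With $K$ and $x_1$ as above, there is $\rho_0>0$, depending only on $p_2$, with the following property. If $x\ge x_1$, $\tilde u\in G$ and*

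$$\rho:=x^{-1}v_4(\tilde u)^{1/2}+x^{-2}\le\rho_0,$$

*then for some $u_0\in[\tilde u/(2K),2K\tilde u]$,*

$$R(x)\le(\kappa/q)^{1/2}e^{\Lambda(u_0)}+C\rho.\tag{2.5}$$

In proving (1.4) and (1.6), we may suppose that $x$ is large, since bounded $x$ is covered by enlarging the constants. By (2.4), we may also suppose that $G$ is not empty.

PROOF OF THEOREM 1.1. Take $p_2=1/2$, so that all constants are absolute. Choose $\tilde u\in G$, and put $\delta=p_*-p$ and $b=v_4(\tilde u)^{1/2}/x$. By (2.2) and (2.3),

$$-\Lambda(u)\ge c\{\delta v_4(u)+v_6(u)\},\qquad u>0.$$

Also $v_6(\tilde u)\ge v_4(\tilde u)^2/v_2(\tilde u)\ge cx^2b^4$. Since $\Lambda(\tilde u)\ge-x$, it follows that $b\le Cx^{-1/4}$. Proposition 2.3 therefore applies. Together with (2.1), it gives

$$R(x)\le e^{-L}+Cb+Cx^{-2},\qquad L:=-\Lambda(u_0)\ge cx^2(\delta b^2+b^4).$$

If $L\ge1$, then $R(x)\le1$ for large $x$. Otherwise $e^{-L}\le1-L/2$, and maximizing over $b\ge0$ yields

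$$R(x)-1\le Cb-cx^2(\delta b^2+b^4)+Cx^{-2}\le C\min\{(\delta x^2)^{-1},x^{-2/3}\}.$$

This proves (1.4). □

PROOF OF THEOREM 1.2. The first assertion is contained in Proposition 2.1.

(i) Theorem 1.1 covers $p\le p_*$. Choose $\eta\in(0,1)$ with $K\eta^2\le\rho_0^2/2$. By (2.2) at $p=p_*$ and continuity, there is $p'\in(p_*,p_2)$ such that $\Delta\ge c$ on $[\eta,1/\kappa]$ whenever $p_*\le p\le p'$. For such $p$ and $\tilde u\in G$, (2.3) gives

$$v_4(\tilde u)\le\eta^2Kx^2+Cx.$$

Thus $\rho\le\rho_0$ for large $x$, and (2.5) gives (1.6).

Now let $p'\le p\le p_2$. By Proposition 2.1(ii), $\Delta(y)/\{y^2(y-y_*)^2\}$ extends to a positive continuous function of $(p,y)$ on the compact set where $p'\le p\le p_2$ and $0\le y\le1/\kappa$. Both $y_*$ and $1/\kappa-y_*$ are bounded away from zero there. Hence

$$-\Lambda(u)\ge c\sum d(|ua_k|),\qquad d(y)=\min\{y^2,(y-y_*)^2,1\}.\tag{2.6}$$

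Let $u<u'$ belong to $G$. By (2.6), the units with $|ua_k|<y_*/2$ contribute at most $Cx$ to $v_2(u)$. So at least $cx^2$ units have $y:=|ua_k|\ge y_*/2$. For each of these, with $y'=|u'a_k|$,

$$d(y)+d(y')\ge\min\{1,(y'-y)^2/2\}\ge c\min\{1,\log^2(u'/u)\}.$$

Consequently,

$$2x\ge-\Lambda(u)-\Lambda(u')\ge cx^2\min\{1,\log^2(u'/u)\}.$$

For large $x$, the minimum must be its second entry. Thus

$$-\Lambda(e^{j/x})-\Lambda(e^{j'/x})\ge c(j-j')^2$$

for any two indices in (2.4), and there are only finitely many such indices. If there are any, let $j'$ maximize $\Lambda(e^{j'/x})$ among them. Then $\Lambda(e^{j/x})\le-c(j-j')^2/2$, so the sum in (2.4) is bounded.

(ii) Here the constants may also depend on $p_1$. Write $p_\pm=\tilde p(\pm y_*)$. Since $\Delta'(y_*)=0$ and $\ell'(y)=\tilde p(y)(1-\kappa y)$,

$$p_+-p_-=\kappa y_*(p_++p_-).\tag{2.7}$$

Put $l_0=x^2/(\kappa y_*^2)$ and $M=\lceil l_0/(p_++p_-)\rceil$. Then $M\asymp x^2$, and $M\le N/4$ if $x/\sqrt N$ is small enough. Take $M$ units equal to $1$, $M$ equal to $-1$ and the rest equal to $0$. Then $\Lambda(y_*)=0$. Under $P_{y_*}$, the numbers $B_+,B_-,B_0$ of selected units of the three kinds are independent binomials, with parameters $(M,p_+)$, $(M,p_-)$ and $(N-2M,p)$.

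For each integer $l$ with $|l-l_0|\le x$, let $d_l$ be the least integer of the same parity as $l$ with $d_l\ge x\sqrt{\kappa l}$. Consider the disjoint events

$$F_l=\{B_+=(l+d_l)/2,\ B_-=(l-d_l)/2,\ B_0=n-l\}.$$

On $F_l$, we have $B=n$, $S/V\ge x\sqrt\kappa$ and

$$W_{y_*}\le xZ_{y_*}+2y_*-Z_{y_*}^2/2\le x^2/2+2y_*.$$

By (2.7), $(l\pm d_l)/2=Mp_\pm+O(x)$. Also $n-l=(N-2M)p+O(x^2)$. For $C\le x\le c\sqrt N$, Stirling's formula gives

$$P_{y_*}(F_l)\ge cx^{-2}N^{-1/2}e^{-Cx^4/N},\qquad P(B=n)\le CN^{-1/2}.$$

Now $P(F_l)\ge ce^{-x^2/2}P_{y_*}(F_l)$, and there are at least $x$ values of $l$. Summing over $l$ and dividing by $P(B=n)$ proves (1.7). □

PROOF OF THEOREM 1.3. In (i), $x^2-x_0^2\to0$, so $1-\Phi(x_0)\sim1-\Phi(x)$. The upper bound follows from (1.1) and (1.4). The matching lower bound for $x=o(n^{1/6})$ follows from (1.2) with $a_k=k$.

In (ii), $x_0\sim x$ and $x^4/N=o(x^2)$. Apply both parts of Theorem 1.2 at $x_0(q/\kappa)^{1/2}$, and use the continuity of $\kappa$. □

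**3. Proof of Proposition 2.1.** For $b>0$ and $z=y^2/2$,

$$1-(q+pe^{y-bz})(q+pe^{-y-bz})=2pqe^{-bz}\{\cosh bz+q^{-1}\sinh bz-\cosh y\}.\tag{3.1}$$

This is nonnegative exactly when $\xi=e^{bz}$ satisfies $(1+q)\xi^2-2q\xi\cosh y-p\ge0$. For $y>0$, that means $b\ge f_p(y)$, where $f_p$ is the function under the supremum in (1.5). Hence $\kappa$ is the least $b$ for which (3.1) is nonnegative for all $y$. In particular, $\Delta\ge0$.

The expression in braces in (3.1) equals

$$\sum_{j\ge1}\Big\{\frac{b^j}{q^{\iota_j}}-\frac1{(2j-1)!!}\Big\}\frac{z^j}{j!},\tag{3.2}$$

where $\iota_j$ is $1$ for odd $j$ and $0$ for even $j$. The first coefficient shows that $\kappa\ge q$. All coefficients are nonnegative when $b=1$, so $\kappa\le1$.

With $f_p(0)=q$, the function $f_p(y)$ is jointly continuous, and $f_p(y)\le2/y$. The supremum in (1.5) is therefore a maximum over $[0,2/q]$, and $\kappa$ is continuous.

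(i) When $b=q$, the first three bracketed coefficients in (3.2) are $0$, $q^2-1/3$ and $q^2-1/15$. If $q^2\ge1/3$, all the coefficients are nonnegative, because for $j\ge2$,

$$q^j\ge3^{-j/2}\ge3^{1-j}\ge1/(2j-1)!!.$$

Thus $\kappa=q$. Keeping the terms $j=2,3$ and using $\Delta\ge1-e^{-\Delta}$ gives (2.2).

(ii) If $q^2<1/3$, the first nonzero coefficient at $b=q$ is negative. So $\kappa>q$ and $\Delta''(0)=2p(\kappa-q)>0$. The maximum of $f_p$ is attained at a positive point, and its maximizers are exactly the positive zeros of $\Delta$.

To count these zeros, let

$$F(z)=p^{-1}e^{2\kappa z}(1-e^{-\Delta(y)})=(1+q)e^{2\kappa z}-p-2qe^{\kappa z}\cosh\sqrt{2z}.$$

Then $F(0)=0$, $F\ge0$ on $[0,\infty)$, and

$$\tfrac12e^{-\kappa z}F'(z)=\sum_{j\ge0}\{(1+q)\kappa^{j+1}-q\beta_j\}\frac{z^j}{j!},\qquad \beta_j=\frac{1+\kappa(2j+1)}{(2j+1)!!}.$$

The ratio $\beta_{j+1}/\beta_j$ decreases to zero. The negative coefficients therefore occupy a finite interval of indices, and there are at most two changes of sign. By Descartes' rule for power series ([15], Part V, Chapter 1), the number of positive zeros, counted with multiplicity, does not exceed the number of sign changes. So $F'$ has at most two positive zeros.

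Every positive zero of $F$ has even multiplicity. Since $F(0)=0$, Rolle's theorem shows that there is only one, and that it is exactly double. Hence $y_*$ is unique and $\Delta''(y_*)>0$. As the unique maximizer of $f_p$, it is continuous in $p$. Finally, $\Delta'(y_*)=0$ reads

$$\tilde p(y_*)(1-\kappa y_*)=\tilde p(-y_*)(1+\kappa y_*),$$

so $y_*<1/\kappa$.

(iii) The bound $\Delta(1/\kappa)\ge cp$ follows from (2.2) for $p\le p_*$, and from positivity and continuity on $[p_*,p_2]$.

To prove (2.3), we construct an odd majorant of $\ell$ that is concave on $[0,\infty)$. On $[0,1/\kappa]$ we have $\tilde p\ge p$, and so

$$-\ell''(y)=\tilde p(y)\{\kappa-(1-\tilde p(y))(1-\kappa y)^2\}\ge p(\kappa-q+q\kappa y).$$

Since $|\ell'''|\le Cp$ on $[-1/\kappa,1/\kappa]$, we also have $\Delta''(y)\le2p(\kappa-q)+Cpy$ on $[0,1/\kappa]$. Thus, for a constant $c_0\in(0,1/2]$,

$$g(y):=\ell(y)+c_0\Delta(y)=(1-c_0)\ell(y)-c_0\ell(-y)$$

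is concave on $[0,1/\kappa]$. It is also nondecreasing there, because $\ell$ increases on $(-\infty,1/\kappa]$.

Extend $g$ to be constant on $[1/\kappa,\infty)$ and odd on the line. For $0\le y\le1/\kappa$, the values of $g-\ell$ at $y$ and $-y$ are $c_0\Delta(y)$ and $(1-c_0)\Delta(y)$. For $y>1/\kappa$, we have $\ell(\pm y)\le\ell(\pm1/\kappa)$. Hence

$$\ell(y)\le g(y)-c_0\Delta(\bar y)\qquad\text{for all real }y.$$

By concavity and monotonicity,

$$g(y)=\int\operatorname{sign}(y)\min(|y|,t)\,\nu(dt),$$

where $\nu=-dg'$ is a finite positive measure on $(0,1/\kappa]$. Condition (1.3) now gives $\sum g(ua_k)\le0$, and (2.3) follows. □

**4. Proof of Proposition 2.2.** We first prove a local upper bound for weighted Bernoulli sums. Its exact leading constant will be needed in Section 5.

4.1. *Preliminary.* In this subsection, the $\varepsilon_k$ are independent Bernoulli variables with arbitrary means $p_k\in(0,1)$ and variances $r_k=p_k(1-p_k)$. For real $w_k$ and $b_k$, let

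$$B=\sum\varepsilon_k,\qquad W=\sum w_k\varepsilon_k,\qquad Y=\sum b_k(\varepsilon_k-p_k).$$

For a nonempty set $J$ of indices, put

$$r=\sum_{J}r_k,\qquad s^2=\sum_Jr_kw_k^2-\frac1r\Big(\sum_Jr_kw_k\Big)^2,\qquad\gamma=\frac1{s^2}\sum_Jr_k|w_k|^3.$$

LEMMA 4.1. *If $s\ge1$, then for every real $a$ and integer $n$,*

$$E\,e^{a-W}I(W\ge a,B=n)\le\frac{e^{A\gamma}}{2\pi s\sqrt r},\tag{4.1}$$

$$E\,Y^2e^{a-W}I(W\ge a,B=n)\le\frac{A(1+\gamma)EY^2}{s\sqrt r}.\tag{4.2}$$

PROOF. Put $\alpha_k=\theta+tw_k$ and $D=\sum r_k(1-\cos\alpha_k)$. Since $|Ee^{i\alpha_k\varepsilon_k}|^2=1-2r_k(1-\cos\alpha_k)$,

$$|Ee^{i(tW+\theta B)}|\le e^{-D}.\tag{4.3}$$

Next, $E(\varepsilon_k-p_k)e^{i\alpha_k\varepsilon_k}=r_k(e^{i\alpha_k}-1)$, and each term of $D$ is at most $1/2$. Expanding $Y^2$ and using the Cauchy–Schwarz inequality, we get

$$\begin{aligned}|EY^2e^{i(tW+\theta B)}|&\le e^{1-D}\Big\{EY^2+\Big(\sum|b_k|r_k|e^{i\alpha_k}-1|\Big)^2\Big\}\\&\le e^{1-D}(1+2D)EY^2\le Ae^{-D/2}EY^2.\end{aligned}\tag{4.4}$$

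We integrate these bounds over $|\theta|\le\pi$ and $|t|\le1/(2\gamma)$. With $H(t)=\sum_Jr_ke^{itw_k}$, we have $D\ge r-\operatorname{Re}(e^{i\theta}H)$ and

$$r^2-|H|^2=\sum_{j,k\in J}r_jr_k\{1-\cos t(w_j-w_k)\}.$$

The inequalities $y^2/2-|y|^3/6\le1-\cos y\le y^2/2$ give

$$rs^2t^2(1-\tfrac43\gamma|t|)\le r^2-|H|^2\le rs^2t^2.$$

Hölder's inequality gives $s^2\le r\gamma^2$, and in particular $1/r\le\gamma^2$. In the range of integration, therefore,

$$|H|^2\ge r^2(1-\gamma^2t^2)\ge\tfrac34r^2,\qquad r-|H|\ge\tfrac12s^2t^2(1-\tfrac43\gamma|t|)\ge\tfrac16s^2t^2.$$

By Laplace's method, $\int_{-\pi}^\pi e^{b(\cos\theta-1)}d\theta\le(2\pi/b)^{1/2}\min(A,1+A/b)$ for $b>0$. Integrating first in $\theta$, we obtain $\iint e^{-D/2}\le A/(s\sqrt r)$ and

$$\begin{aligned}\iint e^{-D}&\le\Big(\frac{2\pi}r\Big)^{1/2}(1+A\gamma^2)\int_{-\infty}^\infty\big\{e^{-s^2t^2/2}+A\gamma(|t|+s^2|t|^3)e^{-s^2t^2/6}\big\}\,dt\\&\le\frac{2\pi e^{A\gamma}}{s\sqrt r}.\end{aligned}$$

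We now use Selberg's majorant (see [19]). For $L,\tau>0$, the indicator of $[a,a+L]$ has a continuous majorant $F$ with $\int F=L+2\pi/\tau$, such that $\int e^{-ity}F(y)\,dy=0$ for $|t|\ge\tau$. Take $\tau=1/(2\gamma)$. For $U=1$ or $U=Y^2$, Fourier inversion gives

$$E\,UI(a\le W\le a+L,\ B=n)\le\frac{L+4\pi\gamma}{(2\pi)^2}\iint|EUe^{i(tW+\theta B)}|\,d\theta\,dt.$$

Multiply by $e^{-L}$, integrate over $L>0$, and use (4.3) and (4.4). □

4.2. *Proof.* We return to the notation of Section 2. Let $x$ be large and $x^{-2}\le h\le x^{-1}$. Define

$$\mathcal E_u=\{S\ge x\sqrt\kappa\,V,\ xe^{-h/2}\le Z_u<xe^{h/2}\},\qquad\Pi(u)=P(\mathcal E_u\mid B=n).$$

For any $u_0>0$ and $u_j=u_0e^{jh}$, the events $\mathcal E_{u_j}$ are disjoint, and

$$P(T_n\ge x\sqrt\kappa)=\sum_{j\in\mathbb Z}\Pi(u_j).\tag{4.5}$$

On $\mathcal E_u$ we have $|Z_u-x|\le xh$, and hence

$$W_u\ge xZ_u-Z_u^2/2\ge x^2/2-x^2h^2/2.\tag{4.6}$$

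Stirling's formula gives

$$1/P(B=n)\le\sqrt{2\pi}\,\omega_N\exp(\omega_N^{-2}),\qquad\omega_N^2\asymp n.\tag{4.7}$$

From now on, $J=\{k:|y_k|\le1/\kappa\}$. Note that $p|J^c|\le v_l(u)$ for every $l$.

LEMMA 4.2. *The constant $K\ge1/(1-p_2)$ can be chosen so that, for large $x$ and every such grid,*

$$\sum_{j:\,u_j\notin G}\Pi(u_j)\le e^{-x/3}(1-\Phi(x)).$$

PROOF. First consider the grid points with $v_2>Kx^2$. If there are any, let $u$ be the smallest. Their events are all contained in $\{Z_u\le2x\}$. By Theorem 4 of Hoeffding [9], a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. Thus

$$E(e^{-Z_u^2}\mid B=n)\le\Big(N^{-1}\sum e^{-\kappa y_k^2}\Big)^n\le e^{-cv_2(u)}.$$

These points contribute at most $e^{4x^2-cKx^2}\le e^{-x^2}$ if $K$ is large.

Now suppose that $v_2(u)\le Kx^2$. For $\lambda\in\{0,1/4\}$, put $\Lambda(u,\lambda)=\log E\exp(W_u+\lambda Z_u^2)$, and let $P_{u,\lambda}$ have density $\exp\{W_u+\lambda Z_u^2-\Lambda(u,\lambda)\}$. Under this measure, the $\varepsilon_k$ are independent, and their means and variances satisfy

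$$p_k\le Cpe^{-\kappa y_k^2/8}\quad\text{for all }k,\qquad r_k\asymp p\quad\text{for }k\in J.\tag{4.8}$$

The first bound holds for all $0\le\lambda\le1/4$. Since $\partial\Lambda(u,\lambda)/\partial\lambda=\kappa\sum p_ky_k^2\le Cv_2(u)$ and $\Lambda(u)\le0$, we have $\Lambda(u,1/4)\le Cv_2(u)$. Fix $K$ large enough that this is at most $x^2/16$ whenever $v_2(u)<x^2/K$. Constants may depend on $K$ from here on.

We claim that for every $k$,

$$P_{u,\lambda}(B=n\mid\varepsilon_k=1)\le Cx/\sqrt n.\tag{4.9}$$

This is trivial if $n\le4Kx^2$. Otherwise $p|J|\ge3n/4$, so $B-\varepsilon_k$ has variance at least $cn$. By (4.3) with $t=0$ and Fourier inversion, its atoms are then at most $C/\sqrt n$.

On $\mathcal E_u$ we have $Z_u^2\ge x^2/2\ge1$. Hence (4.6)–(4.9) give

$$\begin{aligned}\Pi(u)&\le Ce^{-(1+\lambda)x^2/2}E\big(Z_u^2e^{W_u+\lambda Z_u^2}\mid B=n\big)\\&\le Cxe^{-x^2/2}\,e^{\Lambda(u,\lambda)-\lambda x^2/2}\,p\sum\psi(ua_k),\end{aligned}$$

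where $\psi(y)=y^2e^{-\kappa y^2/8}$. If $u\notin G$, then either $\Lambda(u)<-x$ or $v_2(u)<x^2/K$. Take $\lambda=0$ in the first case and $\lambda=1/4$ in the second. In both, $\Lambda(u,\lambda)-\lambda x^2/2\le-x$.

Finally, $h\psi(u_ja)\le e^2\int_{u_{j-1}}^{u_j}\psi(ua)\,du/u$. So, for any grid point $u'$ with $v_2(u')\le Kx^2$,

$$\sum_{j:\,u_j\le u'}p\sum_k\psi(u_ja_k)\le Ch^{-1}v_2(u')\le Cx^4.$$

The total contribution of the points outside $G$ is therefore at most $e^{-x^2}+Cx^5e^{-x^2/2-x}$, which proves the lemma. □

For $u\in G$, let $r,s,\gamma$ be the quantities of Section 4.1 for the measure $P_u$, the weights $w_k=w(y_k)$ and the set $J$. Put

$$m(u)=E_uZ_u^2=\kappa\sum\tilde p(y_k)y_k^2.$$

LEMMA 4.3. *For large $x$ and $u\in G$, we have $\gamma\le Cv_3(u)/x^2\le C$,*

$$\begin{aligned}\Pi(u)&\le\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,\frac{\omega_N}{s\sqrt r}\exp\{\Lambda(u)+x^2h^2/2+A\gamma+\omega_N^{-2}\}\\&\le Ce^{\Lambda(u)}(1-\Phi(x)),\end{aligned}\tag{4.10}$$

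*and*

$$E\big\{(Z_u^2-m(u))^2I(\mathcal E_u)\mid B=n\big\}\le Cv_4(u)(1-\Phi(x)).\tag{4.11}$$

PROOF. Proposition 2.1(iii) gives $p|J^c|\le Cx$. Also $|\ell|\le Cp$ on the whole line, and $n\ge\kappa^2v_2(u)\ge cx^2$. It follows that

$$p|J|\ge n/2,\qquad p\sum_Jy_k^2\ge cx^2,\qquad\Big|\sum_J\ell(y_k)\Big|\le Cx.$$

For $|y|\le1/\kappa$, the derivative of $\log(q+pe^w)$ at $w=w(y)$ is of order $p$, and $|w(y)|\ge|y|/2$. Hence $|\ell(y_j)-\ell(y_k)|\le Cp|w_j-w_k|$ and $|\ell(y_k)|\ge cp|y_k|$ for $j,k\in J$. Using (4.8), we obtain

$$\begin{aligned}rs^2&=\frac12\sum_{j,k\in J}r_jr_k(w_j-w_k)^2\\&\ge c\Big\{|J|\sum_J\ell(y_k)^2-\Big(\sum_J\ell(y_k)\Big)^2\Big\}\ge cnx^2.\end{aligned}$$

As $r\asymp n$, this gives $s^2\ge cx^2\ge1$ and the bound on $\gamma$.

Now change measure to $P_u$ and apply Lemma 4.1 with $a=x^2(1-h^2)/2$ and $Y=Z_u^2-m(u)$. By (4.8), $E_uY^2=\kappa^2\sum r_ky_k^4\le Cv_4(u)$. In view of (4.6) and (4.7), inequalities (4.1) and (4.2) yield (4.10) and (4.11). □

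Choose $x_1$ so that Lemmas 4.2 and 4.3 hold for $x\ge x_1$. Proposition 2.2 follows from (4.5), Lemma 4.2 and (4.10), with $u_0=1$ and $h=1/x$. □

**5. Proof of Proposition 2.3.** We choose the grid so that one term of (4.5) dominates. Throughout, $\rho_0$ is sufficiently small.

Let $\mathcal I=[\tilde u/(2K),2K\tilde u]$. By (2.1), uniformly on $\mathcal I$,

$$v_2\asymp x^2,\qquad v_4\le C\rho^2x^2,\qquad v_3\le C\rho x^2.\tag{5.1}$$

The inequalities $v_2^2\le nv_4$ and $v_1^2\le nv_2$ then give

$$x^2/n\le C\rho^2,\qquad v_1\le C\rho n.\tag{5.2}$$

If $\alpha\tilde u\in\mathcal I$, then

$$v_2(\alpha\tilde u)=\alpha^2v_2(\tilde u)+O(v_4(\tilde u)),$$

because corresponding terms differ only when $\max(1,\alpha)|\tilde ua_k|>1/\kappa$. So $v_2\le x^2/(2K)$ at the left endpoint of $\mathcal I$, and $v_2\ge2Kx^2$ at the right endpoint. In particular, $G\subset\mathcal I$.

The function $\chi(y)=\kappa\tilde p(y)y^2$ satisfies, for all real $y$,

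$$\chi(y)=\kappa p\bar y^2+O(p\bar y^3),\qquad y\chi'(y)=2\kappa p\bar y^2+O(p\bar y^3).$$

Consequently, on $\mathcal I$,

$$m(u)=\kappa v_2(u)+O(\rho x^2),\qquad um'(u)/m(u)=2+O(\rho)\ge3/2.\tag{5.3}$$

Since $K\kappa\ge1$, there is $u_0\in\mathcal I$ with $m(u_0)=x^2$. Use this $u_0$ and $h=\sqrt\rho/x$ in (4.5). This choice is allowed because $x^{-2}\le\rho\le1$.

*The terms with $j\ne0$.* Let $u_j\in G$, so that $|j|h\le2\log(2K)$. By (5.3),

$$m(u_j)\ge x^2e^{3jh/2}\quad(j>0),\qquad m(u_j)\le x^2e^{3jh/2}\quad(j<0).$$

On $\mathcal E_{u_j}$ we have $x^2e^{-h}\le Z_{u_j}^2\le x^2e^h$, and therefore

$$|Z_{u_j}^2-m(u_j)|\ge c|j|x^2h=c|j|x\sqrt\rho.$$

By (4.11) and (5.1), $\Pi(u_j)\le C\rho j^{-2}(1-\Phi(x))$. Together with Lemma 4.2 and $e^{-x/3}\le C\rho$, this gives

$$R(x)\le\frac{\Pi(u_0)I(u_0\in G)}{1-\Phi(x)}+C\rho.\tag{5.4}$$

*The term with $j=0$.* Suppose that $u_0\in G$, and evaluate all quantities at $u_0$. For $k\in J$,

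$$r_k=pq(1+O(|y_k|)),\qquad w_k=y_k+O(y_k^2),\qquad\ell(y_k)=py_k+O(py_k^2).$$

Using $p|J^c|\le v_l$, $|\ell|\le Cp$ and (5.1)–(5.3), we find

$$\begin{aligned}r&=\omega_N^2+O(v_1)=\omega_N^2(1+O(\rho)),\\ \sum_Jr_kw_k^2&=qv_2+O(v_3)=(q/\kappa)x^2(1+O(\rho)),\\ \sum_Jr_kw_k&=q\Lambda(u_0)+O(v_2)=O(x^2).\end{aligned}$$

Since $x^4/n=O(\rho^2x^2)$, it follows that $s^2=(q/\kappa)x^2(1+O(\rho))$. Moreover, $x^2h^2$, $\gamma$ and $\omega_N^{-2}$ are all $O(\rho)$. The first inequality in (4.10) now gives

$$\Pi(u_0)\le(\kappa/q)^{1/2}e^{\Lambda(u_0)}(1+C\rho)\,\frac{e^{-x^2/2}}{x\sqrt{2\pi}}.$$

The last fraction is at most $(1+x^{-2})(1-\Phi(x))$. Since $x^{-2}\le\rho$ and $\Lambda(u_0)\le0$, substitution in (5.4) proves (2.5). □
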